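# Why Do Graph Neural Networks Learn Bellman–Ford? Short Proofs of Size Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wittig et al. (2026) proved that a min-aggregation graph neural network that nearly minimizes a weighted $\ell_1$-regularized loss on $K+1$ path graphs approximates $K$ steps of Bellman–Ford on every graph. Their proof passes through more than twenty intermediate results. We prove the same theorem, with the same constants, from two short lemmas. The first traps the network between two affine functions of the weights along a walk. The second reads off from one inequality that all coefficients of both functions are close to $1$. A brief addition extends the theorem to aggregation of any dimension, which they conjectured to be possible with an extra training graph. No extra graph is needed. We also reprove their general guarantee for normalized-sum, mean, max, and min aggregation by one elementary induction.

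---

*Message-passing graph neural networks* (MPNNs) apply the same local update at every vertex, so one set of parameters defines a function on graphs of all sizes (Gilmer et al., 2017). *Neural algorithmic reasoning* uses this property to train a network on small instances of an algorithmic problem and then run it on large ones (Xu et al., 2020; Veličković and Blundell, 2021).

Worst-case guarantees for this procedure are recent. Nerem et al. (2025) obtained one for the Bellman–Ford algorithm under an $\ell_0$ penalty. Wittig et al. (2026) obtained two more. Their general guarantee (Theorems 2 and 3 of that paper) says that a Lipschitz penalty and some finite training set suffice for the standard bounded aggregations. Their explicit guarantee (Theorem 4) says that a weighted $\ell_1$ penalty and $K+1$ paths suffice for $K$ steps of Bellman–Ford.

Both proofs are long. The explicit one uses computation trees, several auxiliary networks, and a surrogate loss. The general one develops two separate compactness theories, for iterated spaces of measures and for iterated hyperspaces. We know of no shorter proof of either result.

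**Present work** We give short, self-contained proofs of both guarantees at full strength.

1. Our main contribution is a proof of the Bellman–Ford theorem that uses only an induction over layers, the AM–GM inequality, and $t\le e^{t-1}$; see Section 2.1 and Appendix B.
2. We remove that theorem's assumption that messages are one-dimensional; see Appendix C.
3. We prove the general guarantee for all four aggregations at once, without measure theory or topology; see Section 2.2 and Appendix D.

*In short, the training paths bound products of positive parts from below, the penalty bounds products of norms from above, and the small gap between the two controls the effect of all negative weights.*

Appendix A discusses related work and the origin of the ideas we use.

## 1 Background

We first fix notation.

**Basic notations** Write $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$, and $\sigma(t)=t^+=\max(t,0)$. For a matrix or vector $M$, the operations $M^+$, $M^-=(-M)^+$, and $|M|=M^++M^-$ are entrywise, and so are inequalities. The norm $\|M\|_1$ is the sum of the absolute values of the entries. It satisfies $\|MM'\|_1\le\|M\|_1\|M'\|_1$. Empty products equal $1$.

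**Graphs and walks** Graphs are finite, with vertex labels $a_G(v)$, edge weights $w(u,v)$, and neighborhoods $N(v)$. In a *Bellman–Ford instance*, labels and weights are non-negative reals, and every vertex has a loop of weight $0$. The Bellman–Ford distances are
$$x_v^{(0)}=a_G(v),\qquad x_v^{(k)}=\min_{u\in N(v)}\bigl(x_u^{(k-1)}+w(u,v)\bigr).$$
The *weight vector* of a walk $(v_0,\dots,v_K)$ is
$$z=(z_0,\dots,z_K)=\bigl(a_G(v_0),\,w(v_0,v_1),\dots,w(v_{K-1},v_K)\bigr).$$
Let $Z(v)$ be the set of weight vectors of such walks with $v_K=v$. Unrolling the recursion gives
$$x_v^{(K)}=\min_{z\in Z(v)}\|z\|_1. \tag{1}$$

**Covers and Lipschitz classes** An *$\varepsilon$-cover* of a pseudo-metric space is a subset within distance $\varepsilon$ of every point. The space is *totally bounded* if it has a finite $\varepsilon$-cover for every $\varepsilon>0$. Following Wittig et al., a family of functions $f_\theta$ on a set $\mathcal X$ is a *finite Lipschitz class* if all its members are Lipschitz for one totally bounded pseudo-metric on $\mathcal X$. A *certificate* $B_\theta$ is an upper bound on the Lipschitz constant of $f_\theta$.

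## 2 Why GNNs *can* learn

This section states the results informally and explains where the proofs become simpler. The appendices contain the formal statements and complete proofs.

### 2.1 Learning Bellman–Ford from $K+1$ paths

Consider a $K$-layer min-aggregation MPNN with ReLU feed-forward blocks and scalar messages. Its weights and biases may have any sign.

**Theorem 1** (Informal; Wittig et al., Theorem 4). *Suppose that the training set contains $K+1$ explicit paths, and that a suitably weighted $\ell_1$-regularized loss is within $\varepsilon\le 1/2$ of its minimum. Then, at every vertex $v$ of every Bellman–Ford instance, the output differs from $x_v^{(K)}$ by at most $\varepsilon(x_v^{(K)}+1)$.*

*Proof sketch.* The $k$th weight of a walk reaches the output through a chain of matrices. Let $\gamma_k$ be the product of their positive parts and $\pi_k$ the product of their norms. Up to a bias term, the output is at most $\sum_k\gamma_kz_k$ for every walk, and at least $\sum_k(2\gamma_k-\pi_k)z_k$ for some walk. A near-optimal loss makes the bias term small and forces $1\lesssim\gamma_k\le\pi_k\lesssim1$. Now apply (1). See Appendix B. ∎

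We keep several ingredients of the original proof: the upper bound by positive parts, the coefficients $\gamma_k$, and the AM–GM comparison with an exact network. Three observations make the rest unnecessary.

- **Negative weights need no separate analysis.** The original expands their effect in an auxiliary function, estimates that function, and shows that their total mass is small. We replace this by the one-line inequality (4).
- **The penalty bounds $\gamma_k$ from above.** The original obtains this bound by returning to the data. It shows that the empirical loss is small, then that the minima follow the intended path in each training graph, and then that $\gamma_k$ cannot be large. Applying $t\le e^{t-1}$ to the chain gives the bound directly, even for $\pi_k$.
- **The network need not be unrolled.** We follow its actual activations along a walk, so neither computation trees nor walk-lifted networks appear.

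The gap $\pi_k-\gamma_k$ also limits how much signal can be spread over several coordinates of a message. This gives a new result.

**Theorem 2** (Informal). *Theorem 1 holds for messages of any dimension, with the same training set, loss, and constants.*

Wittig et al. (Appendix F.2) conjectured that adding a certain branching graph to the training set yields a guarantee in higher dimension. For their regularizer, Theorem 2 gives the guarantee with or without that graph.

### 2.2 Learning Lipschitz targets from a finite cover

The general guarantee concerns MPNNs of fixed depth, with Lipschitz message and update maps, on graphs with bounded labels and weights.

**Theorem 3** (Informal; Wittig et al., Theorems 2 and 3). *MPNNs with normalized-sum, mean, max, or min aggregation form finite Lipschitz classes. In every finite Lipschitz class, a small certificate-regularized loss on a suitable finite set implies uniform approximation of a Lipschitz target.*

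*Proof sketch.* The second assertion is a triangle inequality, as in the original, so the work lies in the first. Call two rooted graphs close at depth $t+1$ if they are close at depth $t$ and all normalized Lipschitz messages have similar aggregates on them. After rounding, there are only finitely many such messages. Rounding their aggregates then sorts all rooted graphs into finitely many classes of small diameter. See Appendix D. ∎

## 3 Limitations and future directions

As in the original, the regularization parameter and the training weights in Theorem 1 are exponentially large in the depth. The training set in Theorem 3 is not explicit, and none of the results shows that gradient descent reaches the required loss. *Looking forward*, it would be useful to treat the unweighted $\ell_1$ penalty, which is the subject of a further conjecture of Wittig et al. that we do not address.

## 4 Conclusion

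We reduced the Bellman–Ford guarantee to a two-sided affine bound and one inequality for the loss, and the general guarantee to a rounding argument. *The shorter proof also shows that the penalty itself keeps a wide network from splitting the computation among its coordinates.*

## References

- O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.
- J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
- J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42, 2022.
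- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
- R. R. Nerem, S. Chen, S. Dasgupta, and Y. Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.
- R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- D. Numeroso. Approximate graph networks contain exact dynamic programs. arXiv:2612.44607, 2026.
- L. Rauchwerger, S. Jegelka, and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.
- P. Veličković and C. Blundell. Neural algorithmic reasoning. *Patterns* 2, 2021.
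- S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. Which algorithms can graph neural networks learn? *ICML*, 2026. arXiv:2602.13106.
- K. Xu, J. Li, M. Zhang, S. Du, K. Kawarabayashi, and S. Jegelka. What can neural networks reason about? *ICLR*, 2020.

## A Related work

We group the closest work by topic.

**Guarantees for Bellman–Ford** Nerem et al. (2025) count non-zero parameters to show that an $\ell_0$ penalty reduces the network to a scalar recursion. Theorem 1, its training set, and its regularizer are due to Wittig et al. (2026). Our Lemma 6 adapts their comparison of the data term with the penalty and adds the upper bound on $\pi_k$. Numeroso (2026) shows, in any dimension and without a penalty, that accurate min-aggregation networks contain an exact dynamic program. That result requires non-negative weights and linear messages, and it explicitly leaves the conjecture on the aggregation dimension open.

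**Bounds for ReLU networks** Propagating bounds through $M=M^+-M^-$ is standard interval arithmetic, familiar from network verification (Gowal et al., 2018). Passing between sums and products of layer norms by AM–GM is also standard (Neyshabur et al., 2015).

**Compact spaces of graphs** Iterated degree measures were introduced by Grebík and Rocha (2022) and applied to MPNNs by Böker et al. (2023) and Rauchwerger et al. (2024). Amran et al. (2026) treat sparse graphs. Wittig et al. (2026) added the Hausdorff construction for max aggregation, and Nerem et al. (2026) extend the learning guarantee to random features. Our pseudo-metric is a dual form of these recursive metrics. The rounding of Lipschitz functions is the classical Arzelà–Ascoli argument (see Kolmogorov and Tikhomirov, 1959). The passage from a cover of functions to a cover of points is the one in the usual proof of Schauder's theorem on compact operators.

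## B Proof of Theorem 1

We recall the setting of Wittig et al. (Appendix E), state the theorem formally, and prove it.

### B.1 Architecture, loss function, and training set

**Architecture** Fix $K,m\ge1$. The MPNN computes
$$h_v^{(0)}=a_G(v),\qquad h_v^{(k)}=\mathsf{UPD}_k\Bigl(\min_{u\in N(v)}\mathsf{AGG}_k\bigl(h_u^{(k-1)},w(u,v)\bigr)\Bigr),\quad k\in[K].$$
Here $\mathsf{AGG}_k$ and $\mathsf{UPD}_k$ are $m$-layer ReLU networks, and the minimum is coordinatewise. Number all $J=2mK$ layers in order of evaluation, so that $\mathsf{AGG}_k$ begins with layer $j_k=2m(k-1)+1$ and ends with layer $a_k=j_k+m-1$.

Layer $j$ maps $y$ to $\sigma(W^jy+b^j)$, except that layer $j_k$ also reads the edge weight and maps $(y,w)$ to $\sigma(W^{j_k}y+C^kw+b^{j_k})$. The output $h_v^{(K)}$ is a scalar, and the hidden widths are arbitrary. We say that *messages are scalar* if every layer $a_k$ has width $1$.

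**Loss function** Define $K+1$ *chains* of matrices. Chain $0$ is $(W^J,\dots,W^1)$, and chain $k\in[K]$ is $(W^J,\dots,W^{j_k+1},C^k)$. Let $l_k\le J$ be the number of matrices in chain $k$, and let $R_k$ be the sum of their norms $\|\cdot\|_1$. Put
$$L=\sum_{k=0}^K l_k=mK(K+3),\qquad B=\sum_{j=1}^J\|b^j\|_1.$$
For a training set $X$ of $N$ pairs $(G,v)$, with each $G$ a Bellman–Ford instance, the loss of the parameters $\theta$ is
$$\mathcal L(\theta)=\frac1N\sum_{(G,v)\in X}\bigl|h_v^{(K)}-x_v^{(K)}\bigr|+\eta\Bigl(B+\sum_{k=0}^KR_k\Bigr).$$

**Training set** Let $\beta\ge x>0$, and let $e_0,\dots,e_K$ be the unit vectors of $\mathbb R^{K+1}$. For $k\in[K]_0$, the *$k$th path sample* is the vertex $v_K$ of the path $(v_0,\dots,v_K)$ that has weight vector $xe_k$ and label $\beta$ on $v_1,\dots,v_K$. Every other walk of length $K$ to $v_K$ starts at a vertex labeled $\beta$, so the target is $x$ by (1). Wittig et al. take $\beta\ge2(N+x+1)$, which is a special case.

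### B.2 Theorem

**Theorem 4** (Theorem 1 in the main text). *Let messages be scalar, let $\eta\ge2Ke^L$ and $x\ge4mKN\eta$, and let $X$ contain the $K+1$ path samples. If $\mathcal L(\theta)\le\inf\mathcal L+\varepsilon$ with $0\le\varepsilon\le1/2$, then*
$$\bigl|h_v^{(K)}-x_v^{(K)}\bigr|\le\varepsilon\bigl(x_v^{(K)}+1\bigr)$$
*for every Bellman–Ford instance $G$ and every vertex $v$ of $G$.*

The proof uses three quantities. Let $\gamma_k$ be the product of the positive parts of the matrices in chain $k$, and let $\pi_k$ be the product of the norms of the matrices in chain $k$. Both are scalars, and $0\le\gamma_k\le\pi_k$. The biases enter through
$$A=\sum_{j=1}^J\|W^J\|_1\cdots\|W^{j+1}\|_1\,\|b^j\|_1.$$

### B.3 Trapping the network

The first lemma holds for all parameters.

**Lemma 5.** *Let $v$ be a vertex of a Bellman–Ford instance.*

1. *For every $z\in Z(v)$, we have $h_v^{(K)}\le\sum_{k=0}^K\gamma_kz_k+A$.*
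2. *If messages are scalar, then $h_v^{(K)}\ge\sum_{k=0}^K(2\gamma_k-\pi_k)z_k-A$ for some $z\in Z(v)$.*

*Proof.* Fix a walk $(v_0,\dots,v_K=v)$ with weight vector $z$. Let $y_0=z_0$, and let $y_j\ge0$ be the output of layer $j$ along the walk: layers of $\mathsf{AGG}_k$ are read on the message from $v_{k-1}$ to $v_k$, and layers of $\mathsf{UPD}_k$ are read at $v_k$. For $j=a_k$, we record the value *after* the minimum at $v_k$. In particular, $y_J=h_v^{(K)}$.

Write the affine map of layer $j$ as $y\mapsto M_j\hat y$. The hat appends the coordinate $1$, and also $z_k$ if $j=j_k$. The matrix $M_j$ is $W^j$ with the corresponding columns $b^j$ and $C^k$ appended. Then
$$y_j\le\sigma(M_j\hat y_{j-1}), \tag{2}$$
with equality except possibly at the layers $a_k$. If messages are scalar, we can choose the walk backwards from $v$ so that $v_{k-1}$ attains the $k$th minimum at $v_k$. On this walk, (2) is always an equality.

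Compare $y_j$ with two affine recursions,
$$p_0=q_0=z_0,\qquad p_j=M_j^+\hat p_{j-1},\qquad q_j=|M_j|\,\hat q_{j-1}.$$
For any matrix $M$ and vectors $y,p,q$,
$$0\le y\le p\le q\quad\Longrightarrow\quad\sigma(My)\le M^+y\le M^+p\le|M|q, \tag{3}$$
$$2p-q\le y\le q\quad\Longrightarrow\quad\sigma(My)\ge M^+(2p-q)-M^-q=2M^+p-|M|q. \tag{4}$$
Both hypotheses persist when the same non-negative coordinates are appended to $y$, $p$, and $q$. By induction, (3) gives $y_j\le p_j\le q_j$ on every walk, and (4) gives $y_j\ge2p_j-q_j$ on the chosen walk.

Finally, expanding the two recursions yields
$$\sum_k\gamma_kz_k\le p_J\le\sum_k\gamma_kz_k+A,\qquad q_J\le\sum_k\pi_kz_k+A.$$
Both claims follow. ∎

### B.4 Consequences of a small loss

The second lemma holds for messages of any dimension.

**Lemma 6.** *Let $\eta,x,X,\theta,\varepsilon$ be as in Theorem 4, and put $\delta=\varepsilon/\eta$. Then $A\le\varepsilon$, and*
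$$1-\delta/2\le\gamma_k\le\pi_k\le1+2\delta\qquad\text{for all }k\in[K]_0.$$

*Proof.* Consider the network with zero biases in which every $W^j$ and $C^k$ has top-left entry $1$ and all other entries $0$. It computes Bellman–Ford exactly and has loss $\eta L$. Hence $\mathcal L(\theta)\le\eta L+\varepsilon$, and in particular $R_0\le L+1$. By $t\le e^{t-1}$, every product $\|W^J\|_1\cdots\|W^{j+1}\|_1$ is then at most $e^L$. Therefore $\eta B\ge2e^LB\ge2A$.

Put $u_k=(1-\gamma_k)^+$. By Lemma 5(1) with $z=xe_k$, the error on the $k$th path sample is at least $xu_k-A$. Since $x\ge2JN\eta$ and $N\ge K+1$, the empirical loss is at least $2J\eta\sum_ku_k-A$. Adding the penalty gives
$$\varepsilon\;\ge\;\mathcal L(\theta)-\eta L\;\ge\;A+\eta\sum_{k=0}^K\bigl(2Ju_k+R_k-l_k\bigr). \tag{5}$$

By AM–GM,
$$R_k/l_k\ge\pi_k^{1/l_k}\ge\min(1,\gamma_k)=1-u_k.$$
As $l_k\le J$, the $k$th summand in (5) is at least $Ju_k\ge0$. So $A\le\varepsilon$, and every summand is at most $\delta$. This gives both $Ju_k\le\delta$ and $R_k-l_k\le\delta$. The first inequality yields $\gamma_k\ge1-\delta/2$, because $J\ge2$. The second, with $t\le e^{t-1}$ and $\delta\le1$, yields
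$$\pi_k\le e^{R_k-l_k}\le e^\delta\le1+2\delta.\qquad∎$$

### B.5 Upper and lower bound

*Proof of Theorem 4.* Since $\eta\ge3$, Lemma 6 gives $A\le\varepsilon$, $\gamma_k\le1+\varepsilon$, and $2\gamma_k-\pi_k\ge1-3\delta\ge1-\varepsilon$. By Lemma 5 and (1),
$$(1-\varepsilon)\,x_v^{(K)}-\varepsilon\;\le\;h_v^{(K)}\;\le\;(1+\varepsilon)\,x_v^{(K)}+\varepsilon.\qquad∎$$

## C Proof of Theorem 2

Scalar messages were used only in Lemma 5(2). In higher dimension, different coordinates may attain their minima at different neighbors. We follow one coordinate and show that the others contribute little.

**Theorem 7** (Theorem 2 in the main text). *Theorem 4 holds without the assumption that messages are scalar.*

*Proof.* Only the lower bound needs a new argument. For $s\in[K]$, let $i_s$ index a column of $W^{a_s+1}$ of largest norm. Choose the walk backwards from $v$ so that $v_{s-1}$ attains coordinate $i_s$ of the $s$th minimum at $v_s$.

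Define $y_j$ and $q_j$ as in Lemma 5, so that $0\le y_j\le q_j$. Define $p'_j$ by the recursion for $p_j$, but at each layer $a_s$ reset all coordinates other than $i_s$ to zero. Then $y_j\ge2p'_j-q_j$ by induction. Indeed, the right-hand side is non-positive in a reset coordinate, and in every other coordinate (2) is an equality, so (4) applies. Consequently,
$$h_v^{(K)}\ge\sum_k(2\gamma'_k-\pi_k)z_k-A, \tag{6}$$
where $\gamma'_k$ is the coefficient of $z_k$ in $p'_J$.

Expand the matrix product $\gamma_k$ into non-negative terms, one for each choice of a coordinate in every layer of the chain. A term is missing from $\gamma'_k$ only if it passes some layer $a_s$ through a coordinate other than $i_s$. Fix a layer $a_s$ that the chain passes, and let $\lambda$ be the sum of the terms that avoid $i_s$ there.

Put $V=W^{a_s+1}$ and write $\gamma_k=\alpha^\top V^+c$, where $\alpha^\top\ge0$ and $c\ge0$ are the products of the factors to the left and right of $V^+$. Let $\rho_i$ be the norm of column $i$ of $V$. The terms through coordinate $i$ sum to at most $\|\alpha\|_1\rho_ic_i$. For $i\ne i_s$, we have $2\rho_i\le\rho_i+\rho_{i_s}\le\|V\|_1$. Hence
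$$\gamma_k+\lambda\le\|\alpha\|_1\Bigl(\rho_{i_s}c_{i_s}+\sum_{i\ne i_s}2\rho_ic_i\Bigr)\le\|\alpha\|_1\|V\|_1\|c\|_1\le\pi_k.$$

Summing over the at most $K$ values of $s$ and using Lemma 6, we get $\gamma_k-\gamma'_k\le K(\pi_k-\gamma_k)\le5K\delta/2$. Since $\eta\ge8K$, it follows that
$$2\gamma'_k-\pi_k\ge1-(3+5K)\delta\ge1-\varepsilon.$$
Now (6) and (1) give $h_v^{(K)}\ge(1-\varepsilon)x_v^{(K)}-\varepsilon$. ∎

## D Proof of Theorem 3

This appendix is independent of Appendices B and C.

### D.1 Assumptions

Let $\mathcal X$ be the set of pairs $\xi=(G,u)$ with $u\in V(G)$. Here $G$ has no isolated vertices, its labels lie in a fixed Euclidean ball, and its edge weights lie in a fixed compact set $E\subset\mathbb R_{>0}$. For max and min aggregation, $E$ may be any compact subset of a Euclidean space.

For a bounded function $f\colon\mathcal X\times E\to\mathbb R$, put $f_v=f((G,v),w(u,v))$ for $v\in N(u)$. Define $\mathsf{agg}f\,(G,u)$ to be one of
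$$\frac{\sum_v w(u,v)f_v}{|V(G)|},\qquad\frac{\sum_v w(u,v)f_v}{\sum_v w(u,v)},\qquad\max_vf_v,\qquad\min_vf_v.$$
We need only two properties of these operators:
$$\mathsf{agg}(\lambda f)=\lambda\,\mathsf{agg}f\quad(\lambda\ge0),\qquad\|\mathsf{agg}f-\mathsf{agg}g\|_\infty\le c\,\|f-g\|_\infty. \tag{7}$$
Here $c=\max E$ for the normalized sum, and $c=1$ otherwise.

The MPNNs of Wittig et al. (Appendix I) are given by $h^{(0)}(G,u)=a_G(u)$ and
$$h^{(t+1)}(\xi)=\phi_t\bigl(h^{(t)}(\xi),\,\mathsf{agg}\,g_t\,(\xi)\bigr),\qquad g_t(\xi,w)=\mu_t\bigl(h^{(t)}(\xi),w\bigr).$$
The maps $\phi_t$ and $\mu_t$ are Lipschitz, and $\mathsf{agg}$ acts coordinatewise. For normalized sum and mean, $\mu_t(h,w)=h$, and we put $\kappa=0$. For max and min, we put $\kappa=1$.

### D.2 Finite Lipschitzness

Let $d_0$ be the Euclidean distance between root labels. Given $d_t$, equip $\mathcal X\times E$ with the pseudo-metric $d_t(\xi,\xi')+\kappa\|w-w'\|_2$. Let $\mathcal T_t$ be the set of $1$-Lipschitz functions from this space to $[-1,1]$, and define the pseudo-metric
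$$d_{t+1}(\xi,\xi')=d_t(\xi,\xi')+\sup_{f\in\mathcal T_t}\bigl|\mathsf{agg}f(\xi)-\mathsf{agg}f(\xi')\bigr|. \tag{8}$$

**Theorem 8** (First part of Theorem 3). *For each of the four aggregations and every $t$, the space $(\mathcal X,d_t)$ is totally bounded, and every $t$-layer MPNN is Lipschitz on it.*

*Proof.* Both claims are clear for $t=0$. Assume them for $t$. Then $\mathcal X\times E$ is totally bounded too.

Fix $\varepsilon>0$ and a finite $\varepsilon$-cover $S$ of $\mathcal X\times E$. Sort the functions $f\in\mathcal T_t$ by the integer vector $(\lfloor f(s)/\varepsilon\rfloor)_{s\in S}$. There are finitely many classes, and two functions in one class differ everywhere by at most $3\varepsilon$. Choose representatives $f_1,\dots,f_n$.

Next, sort the points $\xi\in\mathcal X$ by a nearest point in a finite $\varepsilon$-cover of $(\mathcal X,d_t)$, together with the vector $(\lfloor\mathsf{agg}f_i(\xi)/\varepsilon\rfloor)_{i\in[n]}$. There are again finitely many classes, since $|\mathsf{agg}f_i|\le c$. By (7), two points in one class have $d_{t+1}$-distance at most $2\varepsilon+\varepsilon+6c\varepsilon$. So $(\mathcal X,d_{t+1})$ is totally bounded.

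Each coordinate $g$ of $g_t$ is Lipschitz on the totally bounded space $\mathcal X\times E$, and is therefore bounded. Thus $g/\lambda\in\mathcal T_t$ for some $\lambda>0$. By (7) and (8), $\mathsf{agg}\,g$ is $\lambda$-Lipschitz for $d_{t+1}$. Since $d_t\le d_{t+1}$ and $\phi_t$ is Lipschitz, $h^{(t+1)}$ is Lipschitz for $d_{t+1}$. ∎

**Remark 9.** Theorem 8 also holds for the particular pseudo-metrics of Wittig et al., which follow the recursion (8) with a distance between neighborhoods in place of the supremum.

For normalized sum and mean, their Kantorovich–Rubinstein distance is the same supremum, with the test functions defined on a larger space. Every $f\in\mathcal T_t$ extends to that space by McShane's (1934) formula $\inf_\xi(f(\xi)+\operatorname{dist}(\cdot,\xi))$, truncated to $[-1,1]$. So the pseudo-metrics coincide.

For max and min, they use the Hausdorff distance $H$ between the two sets of neighbor–weight pairs. The supremum in (8) is at most $\min(2,H)$. This value is attained by $f=\pm(\min(2,\operatorname{dist}(\cdot,Q))-1)$, with $Q$ one of the two sets. Since $H$ is bounded, induction shows that the pseudo-metrics agree up to constant factors at each depth.

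### D.3 Learning from a cover

The last step is the argument of Wittig et al., which we include for completeness.

**Theorem 10** (Second part of Theorem 3). *Let $\{f_\theta\}$ be a real-valued finite Lipschitz class on a pseudo-metric space $\mathcal X$, with certificates $B_\theta$. Let $f^*$ be $B_*$-Lipschitz, $\eta>0$, and $\varepsilon\in(0,1)$. Put $r=\varepsilon/(6(1+B_*))$, let $X$ be an $r$-cover of minimum cardinality $n$, and define*
$$\mathcal L_X(\theta)=\frac1n\sum_{\xi\in X}|f_\theta(\xi)-f^*(\xi)|+\eta\,(B_\theta-B_*)^+.$$
*If $\mathcal L_X(\theta)<\min\{\varepsilon/(3n),\,\eta r\}$, then $\|f_\theta-f^*\|_\infty<\varepsilon$. Moreover, $\inf\mathcal L_X=0$ whenever $f^*$ is a uniform limit of functions $f_\theta$ with $B_\theta\le B_*$.*

*Proof.* The loss bound gives $|f_\theta-f^*|<\varepsilon/3$ on $X$ and $B_\theta<B_*+1$. So $f_\theta-f^*$ is $(2B_*+1)$-Lipschitz, and
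$$\|f_\theta-f^*\|_\infty\le\varepsilon/3+(2B_*+1)r<\varepsilon.$$
For the last claim, note that $\mathcal L_X(\theta)\le\|f_\theta-f^*\|_\infty$ whenever $B_\theta\le B_*$. ∎
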